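\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\setX}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Nonsmooth Convex Maximization via the Frank-Wolfe Algorithm
without the Kurdyka-\L{}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

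\begin{document}
\maketitle

\begin{abstract}
The greedy Frank-Wolfe algorithm is known to converge when the objective is
strongly convex and smooth and the problem has the Kurdyka-\L{}ojasiewicz (KL)
property. We show that a generic linear perturbation makes all three
hypotheses unnecessary. For every convex function on $\RR^n$, every compact
set, and almost every perturbation, every run has finite length and converges
to a stationary point. If the function is $L$-Lipschitz and the perturbation is
uniform in a ball of radius $\sigma$, the expected number of iterations whose
relative gap or step length exceeds $\eps$ is
$O\big((144(1+L/\sigma))^n\log(1/\eps)\big)$. The same holds for the
convex-concave procedure with two nonsmooth functions, where the bound is
optimal up to the numerical constants. Exponential dependence on $n$ is also
unavoidable for the Frank-Wolfe algorithm itself. The proof uses a cap covering
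from convex geometry in place of an error bound, and we show that error bounds
can fail for almost every perturbation. We give applications to reweighted
$\ell_1$ minimization and to objectives of low rank.
\end{abstract}

\section{Introduction}

We consider the family of convex maximization problems
\begin{equation}\label{eq:model}
\max_x\ g(x)+\ip ax\qquad\text{st.}\quad x\in\setX,
\end{equation}
indexed by a vector $a\in\RR^n$ that we call the \emph{tilt}. Only the
following is required of the data.

\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}
\item The function $g:\RR^n\to\RR$ is convex.
\item The set $\setX\subseteq\RR^n$ is nonempty and compact.
\end{enumerate}
\end{assumption}

In particular, $g$ may have kinks and flat directions, and neither $g$ nor
$\setX$ has to be semialgebraic or definable.

The greedy Frank-Wolfe (GFW) algorithm linearizes the objective and moves to a
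maximizer of the linearization. It includes power methods for sparse principal
component analysis \cite{journee,luss}, reweighted $\ell_1$ minimization
\cite{candes}, and, after a lifting, the convex-concave procedure (CCP) for
differences of convex (DC) functions \cite{phamdinh,yurtsever}. Kinks and flat
directions are common in these applications. They occur when $g$ is an $\ell_1$
norm, when it comes from a capped penalty, and when it depends on a few linear
features of $x$.

On a polytope, GFW reaches a stationary point after finitely many steps
\cite{mangasarian}. In general, $O(1/\eps)$ steps suffice to bring the
Frank-Wolfe gap below $\eps$ \cite{journee,yurtsever}; see
\cite{abbas} for the worst-case analysis of CCP. These bounds do not imply that
the iterates converge. Akta\c{s} and Kroer \cite{aktas} proved that they do
under three further hypotheses: $g$ is strongly convex, $\nabla g$ is
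Lipschitz, and the problem has the KL property. Their rate depends on a KL
exponent and on constants that are not explicit, and they ask for explicit
bounds. For CCP, the convergence theorem of \cite{lethi} uses similar
hypotheses. Smoothness is removed in \cite{liu,banert} for variants with
proximal terms, still under a KL assumption.

We ask which of the three hypotheses is needed for a \emph{typical} member of
the family \eqref{eq:model}. Generic tilts are known to remove degeneracy from
convex, lower-$C^2$ and semialgebraic minimization problems \cite{dl,dil}.
Smoothed analysis \cite{spielman} is the quantitative form of this point of
view; see \cite{smoothedfw} for recent work on other Frank-Wolfe dynamics.
Without definability, genericity arguments usually apply a Sard theorem to a
Lipschitz parametrization of the stationary points. The standard
parametrization is not available here, because the stationarity condition
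involves the \emph{difference} of two set-valued monotone maps.

Our main result is that none of the three hypotheses is needed. Under
Assumption \ref{as:main}, for almost every tilt, every run of GFW has finite
length and converges to a stationary point (Theorem \ref{thm:global}). For a
random tilt, the $O(1/\eps)$ bound improves to an explicit
$O(\log(1/\eps))$ bound in expectation (Theorem \ref{thm:rate}). Its constant
depends only on the dimension and on the ratio between the Lipschitz constant
of $g$ and the size of the tilt. The initial point and all tie-breaking
decisions may be chosen by an adversary who knows the tilt. Both theorems also
hold for CCP with two nonsmooth functions. We know of no earlier convergence
theorem or logarithmic bound at this level of generality. We complement them
with lower bounds (Theorem \ref{thm:lower}).

The geometric idea has a history outside optimization. Economic cap coverings
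go back to Ewald, Larman and Rogers \cite{elr} and to B\'ar\'any and Larman
\cite{barany}. The device of studying a difference of convex objects through
caps of their sum comes from the work of Pavlica and Zaj\'i\v{c}ek
\cite{pavlica} and of Fu, Pokorn\'y and Rataj \cite{fu}, who used it to bound
the Minkowski content of subdifferential graphs of DC functions. Generic
finiteness of the stationary set should be credited to that line of work. What
we add is a version for approximate subgradients that also controls objective
values, in the spirit of Yomdin's quantitative Sard theorem \cite{yomdin},
together with its consequences for algorithms.

Section \ref{sec:review} recalls the algorithm and the tools we use. Section
\ref{sec:main} contains the convergence theorems and states their limits.
Section \ref{sec:app} gives applications. The counterexamples and lower bounds
are constructed in the appendices.

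We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its closed unit ball,
$\I_S$ for the indicator function of $S$, and $h^*$ for the convex conjugate of
$h$. Expectations of suprema over runs are outer expectations; each of our
upper bounds comes from an explicit measurable majorant.

\section{Review of Existing Results}\label{sec:review}

\subsection{Greedy Frank-Wolfe and the Convex-Concave Procedure}

We treat both algorithms at once. Let $f:\RR^n\to(-\infty,\infty]$ be proper,
closed and convex with bounded domain, and consider
\begin{equation}\label{eq:dc}
\max_x\ F_a(x):=g(x)+\ip ax-f(x).
\end{equation}
The function $F_a$ is upper semicontinuous and attains its maximum.

\begin{algorithm}[ht]
\caption{GFW/CCP for model \eqref{eq:dc}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\dom f$
\FOR{$k=0,1,2,\dots$}
\STATE choose $v_k\in\partial g(x_k)$ and set $u_k=v_k+a$
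\STATE choose $x_{k+1}\in\argmax_x\{\ip{u_k}{x}-f(x)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence that Algorithm \ref{alg} can produce. A maximizer
of a linear function over $\setX$ also maximizes it over $\conv\setX$. Hence
every run of GFW on \eqref{eq:model} is a run of Algorithm \ref{alg} with
$f=\I_{\conv\setX}$. The set of stationary points is
\[
S(a)=\{x:\ v+a\in\partial f(x)\text{ for some }v\in\partial g(x)\}.
\]
Let $D$ be the diameter of $\dom f$, which we assume to be positive. Let $L$
bound the norms of the subgradients of $g$ on $\dom f$. A finite $L$ exists
because $g$ is finite and convex.

For a proper closed convex function $h$, write
\[
G_h(x,w)=h(x)+h^*(w)-\ip wx\ge0,\qquad
\partial_\eta h(x)=\{w:G_h(x,w)\le\eta\}.
\]
Thus $w\in\partial_\eta h(x)$ means that $x$ minimizes $h-\ip w\cdot$ up to an
error $\eta$. The function $G_h$ is convex in each argument. Define
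\[
\Delta(x,u,v)=G_f(x,u)+G_g(x,v),\qquad \psi(u,v)=f^*(u)-g^*(v).
\]
If $u-v=a$ and $\Delta(x,u,v)$ is finite, then
\begin{equation}\label{eq:dual}
F_a(x)-\psi(u,v)=G_g(x,v)-G_f(x,u),
\end{equation}
and the right side is at most $\Delta(x,u,v)$ in absolute value.

The \emph{gap} and the \emph{gain} of step $k$ are
\[
\gamma_k=G_f(x_k,u_k),\qquad \delta_k=F_a(x_{k+1})-F_a(x_k).
\]
For GFW, $\gamma_k=\max_{x\in\setX}\ip{v_k+a}{x-x_k}$ is the Frank-Wolfe gap.
The next lemma is a form of the standard duality relations for CCP
\cite{phamdinh}.

\begin{lemma}\label{lem:step}
Every run satisfies the following.
\begin{enumerate}
\item $F_a(x_k)\le\psi(u_k,v_k)\le F_a(x_{k+1})$ and
$0\le\gamma_k\le\delta_k$.
\item $\Delta(x,u_k,v_k)\le\delta_k$ for every $x$ in the segment
$[x_k,x_{k+1}]$.
\item $\sum_k\delta_k<\infty$, and $\delta_k\le2LD$ for $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
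We have $G_g(x_k,v_k)=G_f(x_{k+1},u_k)=0$. By \eqref{eq:dual},
\begin{align*}
\psi(u_k,v_k)-F_a(x_k)&=\Delta(x_k,u_k,v_k)=\gamma_k,\\
F_a(x_{k+1})-\psi(u_k,v_k)&=\Delta(x_{k+1},u_k,v_k).
\end{align*}
These two nonnegative numbers sum to $\delta_k$. This gives the first claim,
and convexity in $x$ gives the second. The gains are summable because $F_a$ is
bounded above. For $k\ge1$ we have $v_{k-1}+a\in\partial f(x_k)$ and
$v_{k+1}\in\partial g(x_{k+1})$, so
$\delta_k\le\ip{v_{k+1}-v_{k-1}}{x_{k+1}-x_k}\le2LD$.
\end{proof}

\subsection{Tools from Convex Geometry and Analysis}

The main theorems use one classical inequality.

\begin{proposition}[Rogers and Shephard \cite{rogers}]\label{prop:rs}
Every convex body $Q\subset\RR^n$ satisfies
$\vol(Q-Q)\le\binom{2n}{n}\vol Q\le4^n\vol Q$.
\end{proposition}

Two more facts are needed only for Theorem \ref{thm:linear}. Let
$J_h=(I+\partial h)^{-1}$ be the proximal map of $h$, which is $1$-Lipschitz.
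Carlier's inequality \cite{carlier} states that
\begin{equation}\label{eq:carlier}
\|J_h(x+w)-x\|^2\le G_h(x,w).
\end{equation}
The second fact follows from Rademacher's theorem and the area formula
\cite[Chapter 3]{evans}.

\begin{proposition}\label{prop:sard}
Let $\Theta:\RR^n\to\RR^n$ be Lipschitz. For almost every $a$, the map $\Theta$
is differentiable with invertible derivative at every point of
$\Theta^{-1}(a)$.
\end{proposition}

\section{Global Convergence of GFW under a Generic Tilt}\label{sec:main}

Fix $\sigma>0$. All expectations refer to a tilt $a$ that is uniformly
distributed in $\sigma\BB$. We put
\[
R=L+\sigma,\qquad M=(144R/\sigma)^n.
\]

The proof has two steps. We first show that, for each $\eta>0$, the points that
are stationary up to an error $\eta$ form at most $M$ clusters on average. Each
cluster has diameter $O(\sqrt\eta)$, and the objective varies by $O(\eta)$ on
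it. We then observe that a step of gain about $\eta$ stays inside these
clusters, and that each cluster can host only a bounded number of such steps.

\subsection{Covering the Nearly Stationary Points}

We begin with a cap covering for functions. The packing argument is modeled on
\cite{elr,barany}.

\begin{lemma}\label{lem:caps}
Let $h$ be proper, closed and convex with a domain of diameter at most $D$. Let
$W$ be a closed ball of positive radius and let $\eta>0$. There are points
$z_1,\dots,z_m\in\dom h$ such that
\[
W\subseteq\bigcup_{i}\partial_{2\eta}h(z_i)
\qquad\text{and}\qquad
\sum_{i}\vol\big(W\cap\partial_{6\eta}h(z_i)\big)\le12^n\vol W.
\]
\end{lemma}

\begin{proof}
For each $w\in W$ choose a minimizer $z_w$ of $h-\ip w\cdot$, so that
$G_h(z_w,w)=0$. Define compact convex subsets of $W$ by
\[
K_w=W\cap\partial_\eta h(z_w),\qquad C_w=\tfrac12(w+K_w).
\]
For $w'\in W$ we have
\[
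G_h(z_w,w')\le G_h(z_w,w')+G_h(z_{w'},w)=\ip{w'-w}{z_{w'}-z_w}\le D\|w'-w\|.
\]
Hence $K_w$ contains $W\cap(w+\frac\eta D\BB)$, and the volumes of the sets
$C_w$ are bounded away from zero. We can therefore choose a pairwise disjoint
family $C_{w_1},\dots,C_{w_m}$ of maximum cardinality. Set $z_i=z_{w_i}$.

Let $w\in W$. By maximality, $C_w$ meets some $C_{w_i}$ at a point
$p=\frac12(w+w')$ with $w'\in K_w$. Since $p\in C_{w_i}$, convexity gives
$G_h(z_i,p)\le\eta/2$. The function $\ell=G_h(z_i,\cdot)-G_h(z_w,\cdot)$ is
affine, with $\ell(p)\le\eta/2$ and $\ell(w')\ge-\eta$. Thus
\[
G_h(z_i,w)=\ell(w)=2\ell(p)-\ell(w')\le2\eta,
\]
which proves the inclusion.

If $q\in W\cap\partial_{6\eta}h(z_i)$, then $w_i+(q-w_i)/6\in K_{w_i}$ by
convexity, and so $w_i+(q-w_i)/12\in C_{w_i}$. Therefore
$\vol(W\cap\partial_{6\eta}h(z_i))\le12^n\vol C_{w_i}$. Summing over the
disjoint sets $C_{w_i}\subseteq W$ finishes the proof.
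\end{proof}

Applied to $f+g$, this lemma controls sums of approximate subgradients of $f$
and $g$. Stationarity concerns their differences. The Rogers-Shephard
inequality converts one into the other with a loss that does not depend on the
shapes of the sets. This is the step that replaces smoothness.

\begin{lemma}\label{lem:cover}
For every $\eta>0$ there are points $z_1,\dots,z_m\in\dom f$ and compact sets
$A_1,\dots,A_m\subset\RR^n$ with
\begin{equation}\label{eq:volume}
\sum_i\vol A_i\le\vol(144R\,\BB)
\end{equation}
and with the following property. Whenever $u,v\in R\BB$, $a=u-v$ and
$\Delta(x,u,v)\le\eta$, some index $i$ satisfies
\begin{equation}\label{eq:cluster}
a\in A_i,\qquad |F_a(z_i)-\psi(u,v)|\le3\eta,\qquad
\|x-z_i\|\le\sqrt{6\eta D/R}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\hat x\in\dom f$ and let $\mu=R/D$. Take the points $z_i$ given by Lemma
\ref{lem:caps} for
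\[
h=f+g+\tfrac\mu2\|\cdot-\hat x\|^2,\qquad W=3R\,\BB,
\]
and define
\[
U_i=R\BB\cap\partial_{3\eta}f(z_i),\qquad
V_i=R\BB\cap\partial_{3\eta}g(z_i),\qquad A_i=U_i-V_i.
\]
Adding the approximate subgradient inequalities gives
\[
U_i+V_i+\mu(z_i-\hat x)\subseteq Q_i:=W\cap\partial_{6\eta}h(z_i).
\]
If $A_i$ is nonempty, fix $u'\in U_i$ and $v'\in V_i$. The identity
\[
u-v=(u+v')-(u'+v)+(u'-v')
\]
shows that $A_i$ lies in a translate of $Q_i-Q_i$. By Proposition
\ref{prop:rs} and Lemma \ref{lem:caps},
$\sum_i\vol A_i\le48^n\vol W$, which is \eqref{eq:volume}.

Now let $x,u,v$ be as in the statement. Then $x\in\dom f$, so
$w=u+v+\mu(x-\hat x)$ lies in $W$. Choose $i$ with
$w\in\partial_{2\eta}h(z_i)$. The function
$y\mapsto\Delta(y,u,v)+\frac\mu2\|y-x\|^2$ differs from $h-\ip w\cdot$ by a
constant, so $z_i$ minimizes it up to an error $2\eta$. Comparing with $y=x$,
we obtain
\[
\Delta(z_i,u,v)+\tfrac\mu2\|z_i-x\|^2\le3\eta.
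\]
It follows that $u\in U_i$ and $v\in V_i$, and that
$\|x-z_i\|^2\le6\eta/\mu$. The bound on $F_a(z_i)$ follows from
\eqref{eq:dual}.
\end{proof}

The quadratic term in $h$ appears only in the analysis. It keeps the clusters
small and so takes over the role of strong convexity.

We apply Lemma \ref{lem:cover} at each of the scales $\eta_j=2^{1-j}RD$,
$j\ge0$. Let $N_j(a)$ be the number of sets $A_i$ at scale $\eta_j$ that
contain $a$. By \eqref{eq:volume},
\begin{equation}\label{eq:EN}
\EE N_j(a)\le M\qquad\text{for all }j\ge0.
\end{equation}
At this scale the radius in \eqref{eq:cluster} is $r_j=\sqrt{12}\,D\,2^{-j/2}$.

\begin{lemma}\label{lem:count}
Let $\|a\|\le\sigma$. For any run, the set
$\mathcal K_j=\{k\ge1:\eta_{j+1}<\delta_k\le\eta_j\}$ satisfies
\[
|\mathcal K_j|\le13N_j(a),\qquad
\sum_{k\in\mathcal K_j}\|x_{k+1}-x_k\|\le91D\,2^{-j/2}N_j(a).
\]
\end{lemma}

\begin{proof}
For $k\in\mathcal K_j$, let $I_k$ be the set of indices $i$ at scale $\eta_j$
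with $a\in A_i$ and $|F_a(z_i)-\psi(u_k,v_k)|\le3\eta_j$. We have
$u_k,v_k\in R\BB$. By Lemmas \ref{lem:step} and \ref{lem:cover}, the balls
$z_i+r_j\BB$ with $i\in I_k$ cover $[x_k,x_{k+1}]$. Hence
\begin{equation}\label{eq:Ik}
|I_k|\ge1,\qquad \|x_{k+1}-x_k\|\le2r_j|I_k|.
\end{equation}

Suppose that one index $i$ belongs to $I_k$ for the steps $k_1<\dots<k_p$ of
$\mathcal K_j$, where $p\ge3$. By the first part of Lemma \ref{lem:step},
\[
6\eta_j\ge\psi(u_{k_p},v_{k_p})-\psi(u_{k_1},v_{k_1})
\ge F_a(x_{k_p})-F_a(x_{k_1+1})>(p-2)\eta_j/2.
\]
Thus $p\le13$, and $\sum_{k\in\mathcal K_j}|I_k|\le13N_j(a)$. Both claims now
follow from \eqref{eq:Ik}, since $26\sqrt{12}<91$.
\end{proof}

\subsection{Convergence and Rates}

\begin{theorem}[Global convergence]\label{thm:global}
For almost every $a\in\RR^n$, the set $S(a)$ is finite, and every run of
Algorithm \ref{alg} has finite length and converges to a point of $S(a)$.
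Moreover,
\[
\EE|S(a)|\le M,\qquad
\EE\ \sup_{\mathrm{runs}}\ \sum_{k\ge0}\|x_{k+1}-x_k\|\le312\,MD.
\]
In particular, this holds for GFW under Assumption \ref{as:main}.
\end{theorem}

\begin{proof}
Let $\|a\|\le\sigma$. If $x\in S(a)$, then $\Delta(x,v+a,v)=0$ for some
$v\in L\BB$. By Lemma \ref{lem:cover}, $S(a)$ is covered by $N_j(a)$ balls of
radius $r_j$ for every $j$. Since $r_j\to0$, we have
$|S(a)|\le\liminf_jN_j(a)$. Fatou's lemma and \eqref{eq:EN} give
$\EE|S(a)|\le M$.

Suppose that $S(a)$ is finite. If $\delta_k=0$, then
$[x_k,x_{k+1}]\subseteq S(a)$ by Lemma \ref{lem:step}, so $x_{k+1}=x_k$. Every
other step with $k\ge1$ belongs to some $\mathcal K_j$, because
$\delta_k\le2LD\le\eta_0$. By Lemma \ref{lem:count}, the length of every run is
at most
\[
D+91D\sum_{j\ge0}2^{-j/2}N_j(a).
\]
This quantity has mean at most $D+311MD\le312MD$, so it is finite for almost
every $a\in\sigma\BB$. For such $a$, every run converges to some $\bar x$. Let
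$\bar v$ be a limit point of the bounded sequence $\{v_k\}$. The graphs of
$\partial g$ and $\partial f$ are closed, so $\bar v\in\partial g(\bar x)$ and
$\bar v+a\in\partial f(\bar x)$. Taking $\sigma=1,2,\dots$ gives the statement
for almost every $a\in\RR^n$.
\end{proof}

The usual stopping tests for GFW use the gap or the step length. For
$\eps\in(0,1)$, we count the steps at which at least one of the two tests
fails:
\[
T_\eps(a)=\sup_{\mathrm{runs}}\ \big|\{k\ge0:\ \gamma_k>\eps RD\ \text{ or }\
\|x_{k+1}-x_k\|>\eps D\}\big|.
\]
Every run passes both tests at some step $k\le T_\eps(a)$.

\begin{theorem}[Iteration complexity]\label{thm:rate}
For every $\eps\in(0,1)$,
\[
\EE\,T_\eps(a)\le26\Big(144\Big(1+\frac L\sigma\Big)\Big)^n
\log_2\frac{1000}{\eps}.
\]
Furthermore, for almost every $a\in\sigma\BB$ and all sufficiently small
$\eps$, we have $T_\eps(a)\le\log(1/\eps)\,(\log\log(1/\eps))^2$.
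\end{theorem}

\begin{proof}
We may assume that $S(a)$ is finite, so that steps of zero gain have zero gap
and zero length. Let $J=\lceil2\log_2(1/\eps)\rceil+1$. Then
$\eta_J\le\eps RD$ and $2^{-J/2}\le\eps/\sqrt2$. A step in $\mathcal K_j$ with
$j\ge J$ has $\gamma_k\le\eps RD$, so it is counted only if its length exceeds
$\eps D$. Lemma \ref{lem:count} gives
\[
T_\eps(a)\le1+13\sum_{j<J}N_j(a)+\frac{91}{\eps}\sum_{j\ge J}2^{-j/2}N_j(a).
\]
By \eqref{eq:EN}, the mean of the right side is at most
\[
1+13MJ+220M\le M\big(26\log_2(1/\eps)+247\big),
\]
which proves the first claim. For the second, take $\eps_l=\exp(-2^l)$. By
Markov's inequality and the Borel-Cantelli lemma, almost surely
$T_{\eps_l}(a)\le2^ll^{3/2}$ for all large $l$. Monotonicity of $T_\eps$ in
$\eps$ completes the proof.
\end{proof}

These guarantees concern the tilted problem. For GFW, the gap of $x_k$ in the
untilted problem, computed with the same subgradient, is at most
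$\gamma_k+\sigma D$.

Theorem \ref{thm:rate} bounds the number of large steps but does not say when
they occur. For a linear rate of the last iterate, we need either a translation
of $g$ or smoothness. In these two cases the classical approach through
Lipschitz parametrizations \cite{rockafellar,dl} becomes available.

\begin{theorem}[Linear rate]\label{thm:linear}
Suppose that either
\begin{enumerate}
\item Algorithm \ref{alg} with tilt $a$ is applied to $g(\cdot+a)$ in place of
$g$, or
\item it is applied to $g$, and $g$ has a Lipschitz gradient.
\end{enumerate}
Then for almost every $a$ there is $\tau<1$ such that every run satisfies
$\|x_k-\bar x\|=O(\tau^k)$ for some stationary point $\bar x$.
\end{theorem}

\begin{proof}
Let $\tilde g$ be the function to which the algorithm is applied, and use it in
the definitions of $F_a$, $\Delta$ and $L$. Let
$\mathcal S=\{(x,v):\Delta(x,v+a,v)=0\}$. This set is bounded. It is nonempty,
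since it contains $(x,v)$ whenever $x$ maximizes $F_a$ and
$v\in\partial\tilde g(x)$. In the two cases define, respectively,
\[
\Theta(p)=J_g(p)-J_f(p),\qquad \Theta(p)=p-J_f(p)-\nabla g(J_f(p)).
\]
Both maps are Lipschitz and independent of $a$. In both cases, the Lipschitz
map $\pi(p)=(J_f(p),\,p-J_f(p)-a)$ is a bijection from $\Theta^{-1}(a)$ onto
$\mathcal S$, with inverse $(x,v)\mapsto x+v+a$.

Fix $a$ as in Proposition \ref{prop:sard}. Then $\Theta^{-1}(a)$ is compact and
discrete, hence finite. On each bounded set we have
$\dist(p,\Theta^{-1}(a))=O(\|\Theta(p)-a\|)$. Near $\Theta^{-1}(a)$ this
follows from invertibility of the derivative, and elsewhere from compactness.

Let $x\in\dom f$, $v\in L\BB$ and $p=x+v+a$. Put $e=J_f(p)-x$ and
$e'=J_{\tilde g}(x+v)-x$. By \eqref{eq:carlier},
$\|e\|^2+\|e'\|^2\le\Delta(x,v+a,v)$. In the two cases, $\Theta(p)-a$ equals
\[
e'-e\qquad\text{and}\qquad e'-e+\nabla g(x+e')-\nabla g(x+e),
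\]
respectively. Since $\pi(p)=(x+e,v-e)$, there is a constant $C$, independent of
$x$ and $v$, with
\begin{equation}\label{eq:eb}
\dist\big((x,v),\mathcal S\big)^2\le C\,\Delta(x,v+a,v).
\end{equation}

By Lemma \ref{lem:step} and \eqref{eq:eb}, the whole segment $[x_k,x_{k+1}]$
lies within $\sqrt{C\delta_k}$ of the finite set of stationary points. The
segments form a connected path and $\delta_k\to0$, so the run converges to one
of these points, $\bar x$. For large $k$, \eqref{eq:eb} gives
$\bar v_k\in\partial\tilde g(\bar x)$ with
$\|x_k-\bar x\|^2+\|v_k-\bar v_k\|^2\le C\gamma_k$.

Let $E_k=F_a(\bar x)-F_a(x_k)$. It is nonnegative because the values increase
and $F_a$ is upper semicontinuous. Using
$u_k\in\partial_{\gamma_k}f(x_k)$, we get
\[
E_k\le\ip{\bar v_k-v_k}{\bar x-x_k}+\gamma_k\le(C+1)\gamma_k
\le(C+1)(E_k-E_{k+1}).
\]
Since $\|x_k-\bar x\|^2\le C\gamma_k\le CE_k$, the claim holds with
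$\tau^2=C/(C+1)$.
\end{proof}

\subsection{Limits of the Results}

The following statements are proved in the appendices. First, the tilt cannot
be omitted, even for a smooth and strongly convex objective. The example is a
discrete relative of the familiar spiraling gradient trajectories \cite{absil}.

\begin{proposition}\label{prop:spiral}
Let $g=\frac12\|\cdot\|^2$ and $a=0$. There are a compact set
$\setX\subset\RR^3$ and an initial point from which the run of GFW is unique,
does not converge, and has $\gamma_k\sim1/(2k^2)$.
\end{proposition}

Second, a tilt does not in general produce an error bound such as
\eqref{eq:eb}, with any exponent. Hence Theorems \ref{thm:global} and
\ref{thm:rate} cannot be obtained by the method of Theorem \ref{thm:linear}.

\begin{proposition}\label{prop:noeb}
There is an instance of \eqref{eq:dc} with $n=1$ and $g\in C^1$ such that, for
all but countably many $a\in(0,1)$, there is a unique stationary point $\bar x$
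and
\[
\liminf_{x\to\bar x}\frac{G_f(x,g'(x)+a)}{|x-\bar x|^p}=0
\qquad\text{for every }p>0.
\]
\end{proposition}

Third, the logarithm and the exponential factor in Theorem \ref{thm:rate} are
both necessary.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,\sigma_0>0$ such that the following hold for
$0<\sigma\le\sigma_0$.
\begin{enumerate}
\item For every $n$ there is an instance of \eqref{eq:dc} with $L\le2$ such
that $T_\eps(a)\ge(c/\sigma)^n\log(1/\eps)$ for all $a\in\sigma\BB$ and all
small $\eps$.
\item For every even $n\ge12$ there are an instance of \eqref{eq:model} with
$L\le100$ and $D\le4$, and a fixed point $x_0\in\setX$ to start from, with the
following property. For almost every $a\in\sigma\BB$ the run of GFW from $x_0$
is unique, and for all small $\eps$ its gap exceeds $\eps$ during the first
$(c/\sigma)^{n/2-5}\log(1/\eps)$ steps.
\end{enumerate}
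In both parts, the required smallness of $\eps$ does not depend on $a$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Reweighted \texorpdfstring{$\ell_1$}{l1} Minimization without Splitting}

Consider minimizing $\sum_i\rho(|x_i|)$ over a compact convex set $\mathcal C$,
where $\rho:\RR\to\RR$ is concave. The standard example is
$\rho(t)=\log(t_0+t)$ with $t_0>0$, extended affinely to $t<0$, on the set
$\{x:\|Ax-b\|\le\nu\}$ intersected with a large ball \cite{candes}. To obtain
strong convexity, Akta\c{s} and Kroer \cite[Section 4.1]{aktas} give separate
weights to the positive and negative parts of $x$. We keep a single weight for
each coordinate and add a fixed offset:
\begin{equation}\label{eq:rw}
x_{k+1}\in\argmin_{x\in\mathcal C}\sum_i(w_{k,i}-a_i)|x_i|,
\end{equation}
where $w_{k,i}$ is a supergradient of $\rho$ at $|x_{k,i}|$. The penalty may be
nonsmooth, and no KL property has to be verified.

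\begin{proposition}
Suppose that all supergradients of $\rho$ at the points $|x_i|$,
$x\in\mathcal C$, are at least $2\sigma$. For almost every $a\in\sigma\BB$,
every sequence generated by \eqref{eq:rw} from a point of $\mathcal C$ has
finite length.
\end{proposition}

\begin{proof}
The vectors of absolute values $|x_k|$ form a run of GFW for
$g(t)=-\sum_i\rho(t_i)$ on the compact set $\{|x|:x\in\mathcal C\}$. By Theorem
\ref{thm:global}, this run has finite length for almost every $a$.

It remains to control sign changes. Let $m_k$ be the sum of
$\min(|x_{k,i}|,|x_{k+1,i}|)$ over all $i$ with $x_{k,i}x_{k+1,i}<0$. The
weights in \eqref{eq:rw} are at least $\sigma$. Hence the objective of
\eqref{eq:rw} at the feasible point $(x_k+x_{k+1})/2$ exceeds its minimum by at
most $\gamma_k/2-\sigma m_k$. Therefore $2m_k\le\gamma_k/\sigma$, and
\[
\|x_{k+1}-x_k\|_1=\big\||x_{k+1}|-|x_k|\big\|_1+2m_k
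\]
is summable by Lemma \ref{lem:step}.
\end{proof}

\subsection{Objectives of Low Rank}

The exponent in Theorem \ref{thm:rate} can be replaced by the number of
features on which the objective depends nonlinearly. Let
\[
g(x)=\phi(Px)+\ip cx,\qquad P\in\RR^{d\times n},
\]
where $\phi:\RR^d\to\RR$ is convex. We use the tilt $P^Ta$, with $a$ uniform in
the ball of radius $\sigma$ in $\RR^d$. Here $L$ bounds the subgradients of
$\phi$ on $\conv(P\setX)$, and $D>0$ is the diameter of $P\setX$. Put
$M_d=(144(1+L/\sigma))^d$.

\begin{proposition}
GFW reaches a gap of at most $\eps(L+\sigma)D$ after at most
$1+26M_d\log_2(1000/\eps)$ steps in expectation. If distinct points of $P\setX$
are at distance at least $D_0>0$, it reaches a gap of exactly zero after at
most $1+26M_d\log_2(2000D/D_0)$ steps in expectation.
\end{proposition}

\begin{proof}
Let $f(\xi)=\min\{-\ip cx:x\in\conv\setX,\ Px=\xi\}$. This function is closed
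and convex with domain $\conv(P\setX)$. Since
$\partial g(x)=P^T\partial\phi(Px)+c$, the points $\xi_k=Px_k$ form a run of
Algorithm \ref{alg} for $\phi$ and $f$ in $\RR^d$. For $k\ge1$ we have
$f(\xi_k)=-\ip c{x_k}$, so the two runs have the same gaps from then on. The
first claim follows from Theorem \ref{thm:rate}. For the second, take
$\eps=D_0/(2D)$. A step of length at most $\eps D$ then has $\xi_{k+1}=\xi_k$,
so its gap is zero.
\end{proof}

The first bound applies to sparse principal component analysis with $d$ samples
and any norm as the measure of variance, including the robust choice
$\|Px\|_1$. It does not depend on the number of variables or on the sparsity
level. The second bound is a quantitative form of the finite termination
theorem of \cite{mangasarian}. If $P$ is rational and $\setX$ is the vertex set
of a polytope given by rational inequalities, then $\log(D/D_0)$ is polynomial
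in the input length. For fixed $d$, the expected number of linear programs
solved is therefore polynomial in the input length and $L/\sigma$.

\section{Conclusion}

For almost every tilt, convexity and compactness are enough for GFW and CCP to
converge, and for a random tilt the expected number of iterations is
logarithmic in the accuracy, with explicit constants. Two questions remain
open. We do not know whether a tilt alone gives a linear rate for the last
iterate when $g$ is nonsmooth. Also, while the exponent $n$ in Theorem
\ref{thm:rate} is optimal for CCP, for GFW we have only placed it between
$n/2-O(1)$ and $n$.

\appendix

\section{Two Counterexamples}

\begin{proof}[Proof of Proposition \ref{prop:spiral}]
For $k\ge k_0$, let $\omega_k$ be the point of the unit sphere with longitude
$\log k$ and latitude $1/\log k$, and put $y_k=e^{-1/k}\omega_k$. Let $\setX$
be the closure of $\{y_k:k\ge k_0\}$. The limit points of this sequence fill
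the equator. From $y_k$, GFW maximizes $\ip{\omega_k}{\cdot}$ over $\setX$.
With $d_j=\|\omega_j-\omega_k\|$, define
\[
b_j=e^{1/k}\ip{\omega_k}{y_j}=e^{1/k-1/j}\Big(1-\frac{d_j^2}2\Big)
\le\exp\Big(\frac1k-\frac1j-\frac{d_j^2}2\Big).
\]
For $j\le k$ we have $b_j\le1$. For $j=k+m$ with $m\ge1$ and $k$ large, there
are three cases.
\begin{itemize}
\item If $m\le15$, then $d_j=(m+o(1))/k$, so $b_j=1+(m-m^2/2+o(1))/k^2$.
\item If $16\le m\le k$, the longitudes give
$d_j\ge\frac12\log(j/k)\ge m/(2j)$. Then $d_j^2/2\ge m/(jk)$, so $b_j\le1$.
\item If $m>k$, the latitudes give
$d_j\ge\frac12(1/\log k-1/\log(2k))\ge\sqrt{2/k}$, so $b_j\le1$.
\end{itemize}
The last bound extends to the equator by continuity. For large $k_0$, the
unique maximizer is therefore $y_{k+1}$, and the gap at $y_k$ is
$e^{-2/k}(b_{k+1}-1)\sim1/(2k^2)$. The run from $y_{k_0}$ has the stated
properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noeb}]
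Let $\lambda_j=4^{-j!}$ and $\chi(y)=\sum_{j\ge1}\lambda_j\lfloor2^jy\rfloor$
for $y\in[0,1]$. The function $\chi$ is strictly increasing, and it is
continuous at every non-dyadic point. Let $g':\RR\to[0,1]$ be the continuous
nondecreasing function with $g'(\chi(y))=y$, let $g$ be a primitive of it, and
let $f=2g+\I_{[0,\chi(1)]}$.

Fix a non-dyadic $a\in(0,1)$. The endpoints of $\dom f$ are not stationary, and
an interior point is stationary exactly when $g'(x)=a$. Thus $\bar x=\chi(a)$
is the only stationary point.

For large $j$, put $\alpha=2^{-j}\lceil2^ja\rceil$, $y=2\alpha-a$ and
$x=\chi(y)$. Then $x\to\bar x$ as $j\to\infty$, and $x-\bar x\ge\lambda_j$
because $a<\alpha<y$. On the other hand, $y\in[\alpha,\alpha+2^{-j})$, so the
first $j$ terms of $\chi(y)$ and $\chi(\alpha)$ agree. Since
$f'(\chi(\alpha))=2\alpha=g'(x)+a$, we obtain
\[
G_f(x,g'(x)+a)\le2\big(\chi(y)-\chi(\alpha)\big)\le2\sum_{i>j}2^i\lambda_i
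\le4\lambda_j^{(j+1)/2}.
\]
The right side is $o(\lambda_j^p)$ for every $p$.
\end{proof}

\section{Lower Bounds}

Both constructions contain exponentially many slow one-dimensional problems,
each tuned to a different value of the tilt. We use the fact that the unit ball
of $\RR^d$ contains an $r$-separated set with at least $r^{-d}$ points.

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
Let $\sigma\le1/20$, and let $Y\subset\BB$ be a $10\sigma$-separated set with
$m\ge(10\sigma)^{-n}\ge2$ points. Divide $[-\sigma,\sigma]$ into $m$ equal
intervals and label their midpoints $\alpha_y$, $y\in Y$. Let $e_1$ be the
first coordinate vector and let $Z=Y+[-\sigma,\sigma]e_1$. Let $f$ be the
closed convex envelope of $\frac12\|\cdot\|^2+\I_Z$. It equals
$\frac12\|\cdot\|^2$ on $Z$, and a nearest point of $Z$ to $u_k$ is a valid
choice of $x_{k+1}$.

Let $H$ be the $C^1$ convex function that equals $t^2/2$ on $[-\sigma,\sigma]$
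and is affine on each side of this interval. Define
\[
q_y(t)=\Big(1-\frac1m\Big)H(t)-\alpha_yt,\qquad
g(x)=\max_{y\in Y}\Big\{\ip yx-\tfrac12\|y\|^2+q_y(\ip{e_1}{x-y})\Big\}.
\]
Each $q_y$ is convex and $2\sigma$-Lipschitz with $q_y(0)=0$, so we can take
$L=1+2\sigma$. The piece indexed by $y$ differs from
$\frac12\|x\|^2-\frac12\|x-y\|^2$ by at most $2\sigma\|x-y\|$. A point
$x=y+te_1$ of $Z$ is within $\sigma$ of $y$ and at least $9\sigma$ from the
rest of $Y$, so this piece is the only active one at $x$. Hence
\[
\nabla g(x)+a=y+q_y'(t)e_1+a.
\]
This point is within $3\sigma$ of $y$ and at least $6\sigma$ from the other
segments of $Z$.

Given $a\in\sigma\BB$, choose $y$ with $|a_1-\alpha_y|\le\sigma/m$, and let
$\bar t=m(a_1-\alpha_y)\in[-\sigma,\sigma]$. Choose $t_0=\pm\sigma$ with
$|t_0-\bar t|\ge\sigma$. Then $x_k=y+t_ke_1$ is a run, where
$t_{k+1}-\bar t=(1-1/m)(t_k-\bar t)$. Its gaps are
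\[
\gamma_k=\tfrac12(t_{k+1}-t_k)^2\ge\frac{\sigma^2}{2m^2}\,e^{-4k/m}.
\]
Thus $T_\eps(a)\ge(m/5)\log(1/\eps)$ for small $\eps$.
\end{proof}

In the second construction, the first three steps of GFW measure two
coordinates of the tilt and record the result. The record then selects the slow
problem.

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
Write $n=2d+10$ with $d\ge1$. All constants in $O(\cdot)$ are absolute.

\emph{The feasible set.} By lifting a separated subset of the unit ball of
$\RR^d$ to a hemisphere, choose $30\sigma$-separated unit vectors
$y_1,\dots,y_m\in\RR^{d+1}\times\{0\}$ with $m\ge(30\sigma)^{-d}$. Let $y_0$ be
the last coordinate vector of $\RR^{d+2}$, and let $Y=\{y_0,\dots,y_m\}$. Let
$e_0,\dots,e_3$ be the coordinate vectors of $\RR^4$. Set
\[
\setX=\{(t,t^2/2):|t|\le8\sigma\}\times\{e_0,\dots,e_3\}\times Y\times Y,
\]
with coordinates $(t,s,\zeta,z,z')$. The initial point is
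$x_0=(0,0,e_0,y_0,y_0)$.

\emph{The objective.} Let $\tau_1,\dots,\tau_m$ be the midpoints of $m$ equal
subintervals of $[-8\sigma,8\sigma]$, and let $\ell_i(t)=\tau_it-\tau_i^2/2$.
The largest $\ell_i(t)$ corresponds to the $\tau_i$ nearest to $t$. Let
$\lambda_{ij}=(\tau_i+4\sigma)/(\tau_j-\tau_i)$ if this number is defined and
lies in $[1/2,2]$, and let $\lambda_{ij}=1$ otherwise. For a parameter
$\kappa\in(0,1/4]$ chosen below, put
\[
q_{ij}(t)=\lambda_{ij}\big((1-\kappa)t^2/2-\tau_it\big).
\]
Finally, let $\theta_l=10(2l+1)e_l+10(2l+2)e_{l+1}$ for $l=0,\dots,3$, with
$e_4=0$. Define $g$ as $-s$ plus the maximum of the following convex functions,
where $1\le i,j\le m$:
\begin{align*}
\text{stage 0:}\quad&\ip{\theta_0}{\zeta}+\ip{y_0}{z}+\ip{y_0}{z'},\\
\text{stage 1:}\quad&\ip{\theta_1}{\zeta}+\ip{y_i}{z}+\ip{y_0}{z'}
 +\ell_i(t)+4\sigma t,\\
\text{stage 2:}\quad&\ip{\theta_2}{\zeta}+\ip{y_i}{z}+\ip{y_j}{z'}+\ell_j(t),\\
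\text{stage 3:}\quad&\ip{\theta_3}{\zeta}+\ip{y_i}{z}+\ip{y_j}{z'}+q_{ij}(t).
\end{align*}
For small $\sigma$ we have $L\le100$ and $D\le4$.

\emph{One step.} On $\setX$, the part of each piece that depends on $t$ is at
most $200\sigma^2$ in absolute value. At $\zeta=e_l$, the term
$\ip{\theta_l}{\zeta}$ exceeds the corresponding terms of the other stages by
at least $10$. Hence only pieces of stage $l$ can be active there.

The linear subproblem separates over the factors of $\setX$. Suppose that a
single piece is active. It sends $\zeta=e_l$ to $e_{\min(l+1,3)}$. A term
$\ip{y_i}{z}$ sends $z$ to $y_i$, and likewise for $z'$. Indeed, for
$\|a'\|\le\sigma$ and $y\in Y$ at distance $r\ge30\sigma$ from $y_i$,
\[
\ip{y_i+a'}{y_i-y}\ge r^2/2-\sigma r>0.
\]
Let $a_1,a_2$ be the $t$ and $s$ coordinates of the tilt, and let
$\lambda=1-a_2$. If the piece has slope $w$ in $t$, the next value of $t$ is
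$(w+a_1)/\lambda$, provided that this number lies in $[-8\sigma,8\sigma]$.

\emph{The first three steps.} Step 0 gives $t_1=a_1/\lambda$ and keeps
$z=z'=y_0$. Since $y_0$ is orthogonal to $y_1,\dots,y_m$, step 1 selects the
$\tau_i$ nearest to $t_1$. It gives $z=y_i$ and
$t_2=t_1+(\tau_i+4\sigma)/\lambda$. Step 2 keeps this $i$ and selects the
$\tau_j$ nearest to $t_2$. It gives $z'=y_j$ and $t_3=t_1+\tau_j/\lambda$. Ties
occur only for a null set of tilts.

The rounding errors are at most $8\sigma/m=O(\sigma^2)$, so
\[
t_1=a_1+O(\sigma^2),\quad t_2=2a_1+4\sigma+O(\sigma^2),\quad
t_3=3a_1+4\sigma+O(\sigma^2).
\]
For small $\sigma$ these values lie in $[-8\sigma,8\sigma]$, and they satisfy
$t_2-t_1\ge2\sigma$ and $t_3\ge\sigma/2$. Moreover,
\[
\frac{\tau_i+4\sigma}{\tau_j-\tau_i}=\lambda\,\frac{t_2-t_1}{\tau_j-\tau_i}
=\lambda\big(1+O(1/m)\big),
\]
so this number lies in $[1/2,2]$ and equals $\lambda_{ij}$.

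\emph{The slow phase.} Distinct vectors of $Y$ have inner product at most
$1-450\sigma^2$. Hence, from step 3 on, the stage 3 piece with indices $(i,j)$
is the only active one, and $\zeta,z,z'$ no longer change. As long as $t$ stays
in range,
\[
t_{k+1}=t_1+\frac{\lambda_{ij}}{\lambda}\big((1-\kappa)t_k-\tau_i\big)
=\beta t_k+b,
\]
where $\beta=1-\kappa+O(1/m)$ and $b=O(\sigma/m)$. Choose $\kappa=C/m$ with a
large absolute constant $C$, and then choose $\sigma_0$ so that
$\kappa\le1/4$. Then $1-\beta\in[\kappa/2,2\kappa]$, and the fixed point
$\bar t=b/(1-\beta)$ satisfies $|\bar t|\le\sigma/4$. Thus $t_k$ decreases from
$t_3$ to $\bar t$ and stays in range. For $k\ge3$,
\[
\gamma_k=\frac\lambda2(t_{k+1}-t_k)^2
\ge\frac14\Big(\frac{\kappa\sigma}{8}\Big)^2e^{-8\kappa k}.
\]
The first three gaps exceed $9$ because $\zeta$ moves. For small $\eps$, the
gap therefore exceeds $\eps$ during the first $(m/(16C))\log(1/\eps)$ steps.
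Since $m\ge(30\sigma)^{-d}$ and $d=n/2-5$, the proof is complete.
\end{proof}

\end{document}
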